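# On the Identifiability of Transform Learning NMF When the Rank Is Underestimated

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transform-learning NMF (TL-NMF) fits a linear transform together with a rank-$K$ non-negative factorization of the variances of the transformed data. Suppose that the frame covariances are positive definite and jointly diagonalizable. Global minimizers of the expected Gaussian objective are then known to identify the row-spaces of an orthogonal transform, provided that $K$ is at least the true non-negative rank. We remove this rank condition. For every $K\ge1$, and for orthogonal as well as invertible transforms, we describe all global minimizers and give a necessary and sufficient condition for identifiability. In the orthogonal case, the condition holds at every $K\ge 1$ for every activation matrix and almost every dictionary. In the invertible case, with at least two frames, it holds at every $K\ge2$ for almost every variance matrix. Exceptions exist for every $K$ below the true rank. We also give an error bound for orthogonal transforms that does not require joint diagonalizability, and extend the identifiability results to independent low-rank tensor analysis.**

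***Index Terms*—NMF, transform learning, identifiability, rank misspecification, joint diagonalization.**

## I. Introduction

Non-negative matrix factorization (NMF) with the Itakura-Saito (IS) divergence explains the power of short-time transform coefficients by a few spectral patterns [1]. Transform-learning NMF (TL-NMF) [2] estimates the transform along with these patterns. Independent low-rank tensor analysis (ILRTA) [3] learns a second transform across frames. A basic question is whether such methods recover the transform that generated the data.

Zhang, Soubies, and Févotte [4] proved that minimizing the expected negative log-likelihood identifies the row-spaces of an orthogonal transform, provided that the factorization rank $K$ is at least the true rank $\bar K$. Their proof uses an exact factorization to eliminate the NMF factors, which leaves a joint-diagonalization problem. Their later study [5] keeps the condition $K\ge\bar K$ in its asymptotic analysis and explicitly sets aside the case $K<\bar K$. Yet this is the usual case in practice, since a spectrogram is only approximately of low rank. Non-orthogonal transforms and ILRTA are also left as future work in [5] and [4], respectively.

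In this work, we study global minimizers of the expected objective for arbitrary $K$. Section II-A sets up the objective. Section II-B shows that, under joint diagonalizability, a small rank can merge true row-spaces but cannot otherwise alter them, and determines exactly when merging occurs. Generically it does not occur, for $K\geq1$ with orthogonal transforms and for $K\geq2$ with invertible ones. The first statement holds within each low-rank model, and the second among all variance matrices. Section III treats covariances that are not jointly diagonalizable, and then ILRTA.

*Notations:* A matrix $X$ has columns $x_n$, rows $\underline{x}_m$, entries $x_{mn}$, and entry-wise square $X^{\circ2}$. "Positive" means entry-wise positive, and quotients and powers of vectors are entry-wise. We write $\mathrm{span}_B(\Phi)$ for the span of the rows of $\Phi$ indexed by $B$, and $\Pi_B(\Phi)$ for the orthogonal projector onto it. Rows of a transform are called atoms.

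## II. Transform Learning NMF

Let $Y\in\mathbb R^{M\times N}$ be a random matrix of frames, with $\Sigma_n=\mathbb E(y_ny_n^\intercal)$. We fit a transform $\Phi\in\mathbb R^{M\times M}$ and factors $W\in\mathbb R_+^{M\times K}$, $H\in\mathbb R_+^{K\times N}$ such that $U=WH$ is positive. The set of all such products is denoted by $\mathcal M_K$.

We treat two cases together. In the *orthogonal case*, $\Phi$ ranges over orthogonal matrices, and two positive vectors are called *equivalent* if they are equal. In the *invertible case*, $\Phi$ ranges over invertible matrices, and equivalent means proportional. The *classes* of a positive matrix are the maximal sets of indices of mutually equivalent rows.

### A. Gaussian Composite Model

The Gaussian composite model takes the entries $[\Phi Y]_{mn}$ to be independent with laws $\mathcal N(0,u_{mn})$. For positive $U$, put

$$\ell(V,U)=\sum_{m,n}\Big(\frac{v_{mn}}{u_{mn}}+\log u_{mn}\Big).$$

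Up to a constant, twice the expected negative log-likelihood is

$$c(\Phi,W,H)=\ell\big(\mathbb E[(\Phi Y)^{\circ2}],WH\big)-2N\log|\det\Phi|. \tag{1}$$

In the orthogonal case this is the objective of [4], up to a factor of two.

For a positive matrix $V$, the IS-NMF problem has value and solution set

$$f_K(V)=\min_{U\in\mathcal M_K}\ell(V,U),\qquad \mathcal S_K(V)=\operatorname*{argmin}_{U\in\mathcal M_K}\ell(V,U).$$

The minimum is attained, because the sublevel sets of $\ell(V,\cdot)$ are compact in the positive orthant and the matrices of non-negative rank at most $K$ form a closed set. The smallest IS divergence is $d_K(V)=f_K(V)-\ell(V,V)$. For every diagonal matrix $T$ with positive diagonal,

$$\mathcal S_K(TV)=T\,\mathcal S_K(V). \tag{2}$$

### B. Identifiability of $\Phi$

Throughout this subsection we assume that

$$\bar\Phi\,\Sigma_n\bar\Phi^\intercal=\mathrm{Diag}(\bar v_n),\qquad n=1,\dots,N, \tag{3}$$

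where $\bar V$ is positive and $\bar\Phi$ is orthogonal or invertible according to the case. The data need not be Gaussian. The non-negative rank $\bar K$ of $\bar V$ is arbitrary, and no relation between $K$ and $\bar K$ is imposed. We use the notion of identifiability from [4].

**Definition 1.** *A set $\bar B\subset\{1,\dots,M\}$ is identifiable at rank $K$ if, for each global minimizer $(\Phi,W,H)$ of $c$, some set $B$ satisfies $\mathrm{span}_B(\Phi)=\mathrm{span}_{\bar B}(\bar\Phi)$.*

We begin by describing all global minimizers.

**Lemma 1.** *Assume (3) and let $K\geq1$. A triplet $(\Phi,W,H)$ is a global minimizer of $c$ if and only if there is $\hat V\in\mathcal S_K(\bar V)$ such that, with $D=\Phi\bar\Phi^{-1}$ and $U=WH$,*

$$D^\intercal\,\mathrm{Diag}(u_n)^{-1}D=\mathrm{Diag}(\hat v_n)^{-1},\qquad n=1,\dots,N. \tag{4}$$

The proof is in Appendix A. In words, the true transform diagonalizes the fitted covariances exactly, however poor the fit. For $K=1$ the model is that of proportional covariances, whose maximum-likelihood fit is unique [6], and the lemma can be deduced from this uniqueness by symmetry. Our proof needs neither uniqueness nor an exact factorization. It samples the rows of $U$ at random and then rescales the columns.

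To state the main result, define the separation between two rows of $\bar V$ by

$$\delta_{ab}=\inf_s\ \sum_{n}\log\frac{(\bar v_{an}+s\,\bar v_{bn})^2}{4s\,\bar v_{an}\bar v_{bn}},$$

where $s=1$ in the orthogonal case and $s$ ranges over $(0,\infty)$ in the invertible case. The sum diverges as $s\to0$ or $s\to\infty$, so $\delta_{ab}>0$ exactly when the two rows are not equivalent.

**Theorem 1.** *Assume (3), let $K\ge1$, and let $\bar B_1,\dots,\bar B_Q$ be the classes of $\bar V$.*

1. *Let $(\Phi,W,H)$ be a global minimizer of $c$, and let $\hat V$ be as in (4). There is a bijection $B\mapsto C$ from the classes of $WH$ to those of $\hat V$ such that $\mathrm{span}_B(\Phi)=\mathrm{span}_C(\bar\Phi)$. Each $C$ is a union of some of the $\bar B_q$.*
2. *The class $\bar B_q$ is identifiable at rank $K$ if and only if it is a class of every $\hat V\in\mathcal S_K(\bar V)$.*
3. *In particular, $\bar B_q$ is identifiable if $d_K(\bar V)<\delta_{ab}$ for all $a\in\bar B_q$ and $b\notin\bar B_q$.*

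The proof is in Appendix B. If $K\ge\bar K$, then $d_K(\bar V)=0$, and part 3 gives Theorem 1 of [4]. In that regime the problem reduces to joint diagonalization, whose uniqueness theory is classical for orthogonal [7] and invertible [8], [9] transforms. For misspecified source models, estimating-function analyses such as [10] study whether the true transform is a stable root of the estimating equations. Theorem 1 concerns all global minimizers instead.

The classes of $WH$ can be read off the solution. Thus, at a global minimizer, an atom whose row of $WH$ is equivalent to no other row is a true atom, up to sign or scale.

The next theorem shows that the condition in part 2 almost always holds, even when the NMF error is large. Fix any partition $\{\bar B_q\}_{q=1}^Q$ of $\{1,\dots,M\}$. For a $Q\times N$ matrix $X$, let $V(X)$ be the $M\times N$ matrix whose rows in $\bar B_q$ all equal $\underline{x}_q$. "Almost every" refers to Lebesgue measure.

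**Theorem 2.** *Assume (3).*

1. *(Orthogonal case.) Let $L\geq1$, and let $\bar H\in\mathbb R_+^{L\times N}$ have no zero column. For almost every positive $Z\in\mathbb R^{Q\times L}$, if $\bar V=V(Z\bar H)$, then all the $\bar B_q$ are identifiable at every rank $K\ge1$.*
2. *(Invertible case.) Let $N\ge2$. For almost every positive $X\in\mathbb R^{Q\times N}$, if $\bar V=TV(X)$ with $T$ any diagonal matrix with positive diagonal, then all the $\bar B_q$ are identifiable at every rank $K\ge2$.*

The proof is in Appendix C. With $Q=M$, part 1 says that for every activation matrix $\bar H$ and almost every dictionary $\bar W$, every atom is recovered whatever rank is chosen. The bound $K\geq2$ in part 2 is optimal: a rank-one matrix has a single class in the invertible case, so no $\bar B_q$ is identifiable at $K=1$ when $Q\geq2$. Part 2 does not cover families of low-rank matrices $X$, which have measure zero. For those we have only Theorem 1.

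"Almost every" cannot be replaced by "every" at any rank below $\bar K$.

**Proposition 1.** *Let $1\le K<\bar K$ and $M=N=\bar K$. There is a positive $\bar V$ of non-negative rank $\bar K$, with pairwise non-proportional rows, for which $\bar K-K+1$ of the atoms are not identifiable at rank $K$. This holds in both cases.*

The proof is in Appendix D.

*Illustration:* Consider the orthogonal case and, for $s>0$,

$$\bar V_s=\begin{pmatrix}1&0.1&1.1\\1&0.1&1.1\\0.1s&s&1.1s\\0.1s&s&1.1s\end{pmatrix},\qquad \bar K=2 .$$

The matrix $\bar V_1$ is the example of [4]. Take $K=1$. The function $\ell(\bar V_s,\cdot)$ is strictly convex in the variables $\log u_{mn}$, which range over a linear space. The matrix

$$\hat V_s=(1,1,s,s)^\intercal\,(0.55,\ 0.55,\ 1.1)$$

is therefore the unique minimizer, since it satisfies the stationarity conditions $\sum_n\bar v_{mn}/\hat v_{mn}=3$ and $\sum_m\bar v_{mn}/\hat v_{mn}=4$. For $s=1$, its rows coincide and every orthogonal $\Phi$ is optimal. For every $s\ne1$, a single NMF component identifies both true planes exactly.

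## III. Approximate Models and Tensor Analysis

*a) Covariances that are not jointly diagonalizable:* Condition (3) holds only approximately for windowed signals [4] and for empirical covariances. In the orthogonal case it can be dropped, at the price of an explicit error.

Let the $\Sigma_n$ be arbitrary positive definite matrices, with smallest eigenvalues $\lambda_n$ and condition numbers at most $\rho$. For any orthogonal $\bar\Phi$, put

$$\tilde\Sigma_n=\bar\Phi\Sigma_n\bar\Phi^\intercal,\qquad \eta^2=\sum_n\sum_{a\ne b}\frac{[\tilde\Sigma_n]_{ab}^2}{[\tilde\Sigma_n]_{aa}^2}.$$

**Theorem 3.** *In the orthogonal case, let $K\ge1$, let $(\Phi,W,H)$ be a global minimizer of $c$, and let $U=WH$. Let $B$ be a non-empty proper subset of $\{1,\dots,M\}$ such that*

$$\gamma_B^2=\min_{m\in B,\ m'\notin B}\ \sum_n\lambda_n^2\Big(\frac1{u_{mn}}-\frac1{u_{m'n}}\Big)^2>0 .$$

*Then there is a set $\bar B$ such that*

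$$\|\Pi_B(\Phi)-\Pi_{\bar B}(\bar\Phi)\|_F\le\frac{9\rho M\,\eta}{\gamma_B}.$$

The proof is in Appendix E. The bound has the form of a Davis–Kahan estimate [11], with a gap computed from the fitted model. It is linear in $\eta$ and contains no term for the NMF error.

*b) Independent low-rank tensor analysis:* Suppose that the entries of $\bar\Phi Y\bar\Psi^\intercal$ are centered and pairwise uncorrelated, with positive variance matrix $\bar V$. The expected objective of real-valued ILRTA [3] is

$$\ell\big(\mathbb E[(\Phi Y\Psi^\intercal)^{\circ2}],WH\big)-2N\log|\det\Phi|-2M\log|\det\Psi|. \tag{5}$$

Each of $\Phi$ and $\Psi$ ranges over either the orthogonal or the invertible matrices, and its true value lies in the same set.

**Corollary 1.** *For the objective (5), Theorems 1 and 2 hold for $\Phi$, where $\hat V$ in part 1 of Theorem 1 is some element of $\mathcal S_K(\bar V)$. They also hold for $\Psi$, with all variance matrices transposed.*

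The proof is in Appendix F.

## IV. Conclusion

Identifying the transform in TL-NMF does not require the correct rank. Under joint diagonalizability, global minimizers of the expected objective recover the true row-spaces exactly when no best IS-NMF of the true variances merges two classes. This is generic from $K=1$ for orthogonal transforms, and from $K=2$ for invertible ones. We have not addressed local minimizers or estimation from a single realization. We also leave open whether the generic result for invertible transforms holds within a prescribed low-rank model.

## Appendix

### A. Proof of Lemma 1

For positive $V$, invertible $D$, and $U\in\mathcal M_K$, define

$$c_V(D,U)=\ell(D^{\circ2}V,U)-2N\log|\det D|.$$

Under (3) we have $\mathbb E[(\Phi Y)^{\circ 2}]=D^{\circ2}\bar V$ with $D=\Phi\bar\Phi^{-1}$. Hence $c$ and $c_{\bar V}(D,WH)$ differ by a constant. Since $D=I$ is admissible in both cases, Lemma 1 follows from the next statement.

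**Lemma 2.** *We have $c_V(D,U)\ge f_K(V)$, with equality if and only if (4) holds for some $\hat V\in\mathcal S_K(V)$.*

*Proof.* With $J_n=D^\intercal\mathrm{Diag}(u_n)^{-1}D$,

$$c_V(D,U)=\sum_n\big(\mathrm{tr}(\mathrm{Diag}(v_n)J_n)-\log\det J_n\big).$$

So (4) implies equality. The $J_n$ do not change when $(D,U)$ is replaced by $(TD,T^2U)$, with $T$ diagonal with positive diagonal. If $D$ is not orthogonal, we use this freedom to arrange that $\sum_n\log u_{mn}=0$ for every $m$. If $D$ is orthogonal, we change nothing.

*Sampling the rows.* Let $\beta_a=\sum_m d_{ma}^2$. Draw independent indices $m(1),\dots,m(M)$ with

$$\mathbb P(m(a)=m)=d_{ma}^2/\beta_a,$$

and set $\tilde u_{an}=u_{m(a)n}/\beta_a$. The rows of $\tilde U$ are positive multiples of rows of $U$, so $\tilde U\in\mathcal M_K$. Moreover,

$$\mathbb E\sum_{a,n}\log u_{m(a)n}=\sum_{m,n}\log u_{mn}.$$

Indeed, either $D^{\circ2}$ is doubly stochastic, or both sides vanish. It follows that

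$$\mathbb E\,\ell(V,\tilde U)=\ell(D^{\circ2}V,U)-N\sum_a\log\beta_a=c_V(D,U)-N\theta, \tag{6}$$

where $\theta=\log\big(\prod_a\beta_a/\det(D^\intercal D)\big)$. By Hadamard's inequality, which plays the same role in [8], we have $\theta\ge0$, with equality only if $D^\intercal D=\mathrm{Diag}(\beta)$.

*Rescaling the columns.* Let

$$S_n=\sum_a v_{an}/\tilde u_{an},\qquad \psi(x)=x-1-\log x\geq0.$$

Multiplying column $n$ of $\tilde U$ by $S_n/M$ keeps the matrix in $\mathcal M_K$ and lowers $\ell(V,\tilde U)$ by $M\psi(S_n/M)$. After doing so for all $n$, the value is still at least $f_K(V)$. With (6), this gives

$$c_V(D,U)-f_K(V)\ \ge\ N\theta+M\sum_n\mathbb E\,\psi(S_n/M)\ \geq\ 0. \tag{7}$$

*Equality.* Suppose that $c_V(D,U)=f_K(V)$. Then $D^\intercal D=\mathrm{Diag}(\beta)$, and $S_n=M$ almost surely for all $n$. Each $S_n$ is a sum of independent terms and has zero variance, so every term is almost surely constant. Thus $\tilde U$ is almost surely a fixed matrix $\hat V$, which lies in $\mathcal S_K(V)$ by (6).

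Consequently $u_{mn}=\beta_a\hat v_{an}$ whenever $d_{ma}\ne0$, that is,

$$\mathrm{Diag}(u_n)^{-1}D=D\,\mathrm{Diag}(\beta)^{-1}\mathrm{Diag}(\hat v_n)^{-1}.$$

Multiplying on the left by $D^\intercal$ gives (4). □

### B. Proof of Theorem 1

*Part 1.* By (4), $\mathrm{Diag}(u_n)^{-1}D=D^{-\intercal}\mathrm{Diag}(\hat v_n)^{-1}$. Hence, whenever $d_{ma}\neq0$,

$$\frac{\hat v_{an}}{u_{mn}}=\frac{[D^{-\intercal}]_{ma}}{d_{ma}}\qquad\text{for all }n.$$

The right-hand side does not depend on $n$, and it equals one if $D$ is orthogonal. So $d_{ma}\ne0$ implies that $\underline{u}_m$ and $\hat{\underline{v}}_a$ are equivalent.

Group the rows of $D$ by the classes of $U$, and its columns by the classes of $\hat V$. Then $D$ is block diagonal up to permutations. Since $D$ is invertible, its blocks are square and invertible. As $\Phi=D\bar\Phi$, this gives the bijection and the equality of spans.

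It remains to show the following property, for any positive $V$:

$$\text{equivalent rows of }V\text{ are equivalent in every }\hat V\in\mathcal S_K(V). \tag{8}$$

By (2), it suffices to treat equal rows $a$ and $b$. Let $G$ be the rotation by $\pi/4$ in the coordinate plane $(a,b)$. Then $G^{\circ2}V=V$, so $c_V(G,\hat V)=f_K(V)$. By Lemma 2, $G^\intercal\mathrm{Diag}(\hat v_n)^{-1}G$ is diagonal for each $n$. This forces $\hat v_{an}=\hat v_{bn}$.

*Part 2.* Sufficiency follows from part 1. Conversely, suppose that $\bar B_q$ is not a class of some $\hat V\in\mathcal S_K(\bar V)$. By (8), there are $a\in\bar B_q$ and $b\notin\bar B_q$ whose rows in $\hat V$ are equivalent.

Choose a diagonal $T$ with positive diagonal such that $U=T^2\hat V$ has equal rows $a$ and $b$, taking $T=I$ in the orthogonal case. With $G$ as above, $D=GT$ and $U$ satisfy (4). Thus $\Phi=GT\bar\Phi$ is part of a global minimizer. Only $|\bar B_q|-1$ of its rows lie in $\mathrm{span}_{\bar B_q}(\bar\Phi)$, so $\bar B_q$ is not identifiable.

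*Part 3.* Suppose that rows $a$ and $b$ of some $\hat V\in\mathcal S_K(\bar V)$ are $u$ and $u/s$, with $s=1$ in the orthogonal case. Then

$$d_K(\bar V)\ge\sum_n\big(\psi(\bar v_{an}/u_n)+\psi(s\bar v_{bn}/u_n)\big)\ge\delta_{ab},$$

because the $n$-th term is smallest at $u_n=(\bar v_{an}+s\bar v_{bn})/2$. The claim follows from (8) and part 2. □

### C. Proof of Theorem 2

It suffices to treat a fixed $K$ and a fixed pair $q\ne r$. Write $\mu_q=|\bar B_q|$. By (8), the rows in $\bar B_q$ of any $\hat V\in\mathcal S_K(V(X))$ are equal. In this proof we denote their common value by $\hat{\underline{v}}_q$.

Call a parameter ($Z$ or $X$) *bad* if $\hat{\underline{v}}_q$ and $\hat{\underline{v}}_r$ are equivalent for some minimizer $\hat V$. By (2), (8), and part 2 of Theorem 1, we need only show that the bad parameters form a null set.

We use two published facts. The real field with exponentiation is o-minimal [12]. In an o-minimal expansion of the real field, the domain of a definable function splits into finitely many $C^2$ cells, on each of which the function is $C^2$, and each cell is either open or null [13].

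Let $g$ denote the optimal value $f_K$ as a function of the parameter. Both $g$ and the bad set are given by first-order formulas involving polynomials and logarithms, so they are definable. If the bad set is not null, it therefore contains an open ball $\Omega$ on which $g$ is $C^2$.

At a point of $\Omega$, fix any minimizer $\hat V$. As a function of the parameter, $\ell(\cdot,\hat V)$ lies above $g$ and touches it at that point. The two functions thus have the same gradient there. A similar use of the optimal value underlies generic uniqueness results for best low-rank approximations, see [14].

*Part 1.* Here $g(Z)=f_K(V(Z\bar H))$, and

$$\mu_q^{-1}\nabla_{\underline{z}_q}g=(1/\hat{\underline{v}}_q)\,\bar H^\intercal\ne0 .$$

Since all points of $\Omega$ are bad, $\mu_q^{-1}\nabla_{\underline{z}_q}g=\mu_r^{-1}\nabla_{\underline{z}_r}g$ on $\Omega$. Now multiply $\underline{z}_q$ by some $s\ne1$ close to one. By (2), the left-hand side is divided by $s$ and the right-hand side is unchanged. This is a contradiction.

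*Part 2.* Here $g(X)=f_K(V(X))$ and $\nabla_{\underline{x}_j}g=\mu_j/\hat{\underline{v}}_j$ for every $j$. On $\Omega$, the minimizer is thus unique and is a $C^1$ function of $X$. It satisfies $\hat{\underline{v}}_r=\alpha(X)\hat{\underline{v}}_q$ for a positive $C^1$ function $\alpha$. Fix $X_0\in\Omega$, and write $\hat V$, $u=\hat{\underline{v}}_q$, and $\alpha_0$ for the values at $X_0$.

*Step 1: the rows in $\bar B_q$ can be moved.* We claim that there is a vector $p\notin\mathrm{span}(u)$ with the following property. The matrix $U^s$, obtained from $\hat V$ by replacing the rows in $\bar B_q$ with $u+sp$, lies in $\mathcal M_K$ for all small $s$ of either sign.

If $\hat V$ has rank one, any $p\notin\mathrm{span}(u)$ works, since $K\ge2$, and such a $p$ exists since $N\ge2$. Otherwise, write $\hat V=WH$ and fix $a\in\bar B_q$, so that $u=\sum_kw_{ak}\underline{h}_k$. If $w_{aj}>0$ for some $j$ with $\underline{h}_j\notin\mathrm{span}(u)$, take $p=\underline{h}_j$.

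If there is no such $j$, then some $k$ with $w_{ak}>0$ has $\underline{h}_k$ equal to a positive multiple of $u$. Since $\hat V$ has rank at least two, some $\underline{h}_j$ lies outside $\mathrm{span}(u)$. For small $\epsilon>0$, replace the row $\underline{h}_k$ by $\underline{h}_k-\epsilon\underline{h}_j$ and the column $w_j$ by $w_j+\epsilon w_k$. The factors remain non-negative, because $\underline{h}_k$ is positive, and their product is unchanged. Now $w_{aj}>0$, so we can again take $p=\underline{h}_j$.

*Step 2: $g$ is flat along a line.* The vectors $1/u$ and $p/u^2$ are linearly independent. Choose $z$ with

$$\langle z,1/u\rangle=0,\qquad\langle z,p/u^2\rangle=1.$$

Let $X_t$ be obtained from $X_0$ by adding $tz/\mu_q$ to row $q$ and $-t\alpha_0z/\mu_r$ to row $r$. Then

$$\frac{d}{dt}g(X_t)=\Big(1-\frac{\alpha_0}{\alpha(X_t)}\Big)\big\langle z,1/\hat{\underline{v}}_q(X_t)\big\rangle .$$

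Both factors are $C^1$ and vanish at $t=0$. Hence

$$g(X_t)=g(X_0)+O(|t|^3). \tag{9}$$

*Step 3: moving the rows gains more.* By Step 1, the smooth function $s\mapsto\ell(V(X_0),U^s)$ has a local minimum at $s=0$. It is therefore at most $g(X_0)+As^2$ near zero, for some $A>0$. Since $\ell$ is affine in its first argument and $\langle z,1/u\rangle=0$,

$$\begin{aligned}g(X_t)\le\ell(V(X_t),U^s)&=\ell(V(X_0),U^s)+t\,\langle z,1/(u+sp)\rangle\\&\le g(X_0)+As^2-ts+O(|t|s^2).\end{aligned}$$

Taking $s=t/(2A)$ gives $g(X_t)\le g(X_0)-t^2/(4A)+O(|t|^3)$, which contradicts (9). □

### D. Proof of Proposition 1

Let $r=\bar K-K+1\geq2$. Let $e_j$ be the canonical basis vectors of $\mathbb R^{\bar K}$ and $\mathbf 1$ the all-ones vector. Put

$$V_0=\mathbf 1\mathbf 1^\intercal+\sum_{j>r}e_je_j^\intercal .$$

Then $V_0$ has rank $K$ and lies in $\mathcal M_K$. Let $E$ be the orthogonal projector onto the vectors that are supported on $\{1,\dots,r\}$ and have zero sum. It has rank $r-1$, and $EV_0=V_0E=0$.

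For small $\epsilon>0$, the matrix $\bar V=V_0+\epsilon E$ is positive and has full rank $\bar K$. Its non-negative rank is therefore $\bar K$, and its rows are pairwise non-proportional.

We show that $\mathcal S_K(\bar V)=\{V_0\}$ for small $\epsilon$. The IS divergence from $\bar V$ to any minimizer is at most that from $\bar V$ to $V_0$, which tends to zero. So all minimizers tend to $V_0$ as $\epsilon\to0$.

Near $V_0$, the matrices of rank at most $K$ form a smooth manifold, and $E$ is normal to it at $V_0$. For $U\in\mathcal M_K$ near $V_0$ and $R=U-V_0$, we thus have $\langle E,R\rangle=O(\|R\|_F^2)$. Since $V_0$ equals one on the support of $E$, it follows that $\langle E,1/U-1/V_0\rangle=O(\|R\|_F^2)$, with entry-wise reciprocals. Therefore

$$\begin{aligned}\ell(\bar V,U)-\ell(\bar V,V_0)&=\ell(V_0,U)-\ell(V_0,V_0)+\epsilon\langle E,1/U-1/V_0\rangle\\&\ge(A_1-\epsilon A_2)\|R\|_F^2\end{aligned}$$

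on a fixed neighborhood of $V_0$, with constants $A_1,A_2>0$ independent of $\epsilon$. This proves the claim.

The first $r$ rows of $V_0$ are equal. By part 2 of Theorem 1, none of the first $r$ atoms is identifiable. □

### E. Proof of Theorem 3

Let $v_{an}=[\tilde\Sigma_n]_{aa}$, $D=\Phi\bar\Phi^\intercal$, and $J_n=D^\intercal\mathrm{Diag}(u_n)^{-1}D$. Then

$$c(\Phi,W,H)=c_V(D,U)+\sum_n\sum_{a\ne b}[\tilde\Sigma_n]_{ab}[J_n]_{ab}.$$

The transform $\bar\Phi$ together with an element of $\mathcal S_K(V)$ achieves the value $f_K(V)$, so $c(\Phi,W,H)\le f_K(V)$. By the Cauchy–Schwarz inequality,

$$c_V(D,U)-f_K(V)\le\eta\sigma,\qquad \sigma^2=\sum_n\sigma_n^2,\quad \sigma_n^2=\sum_{a\ne b}v_{an}^2[J_n]_{ab}^2. \tag{10}$$

*Bounding $\sigma$.* Use the random indices of Appendix A, for which now $\beta_a=1$. The variable $1/u_{m(a)n}$ has mean $[J_n]_{aa}$ and second moment $[J_n^2]_{aa}$. By independence, $\mathrm{Var}(S_n)=\sigma_n^2$.

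The scale of column $n$ of $H$ is optimal, so $\mathrm{tr}(\tilde\Sigma_nJ_n)=M$. Hence $\mathrm{tr}J_n\le M/\lambda_n$. Since $v_{an}\leq\rho\lambda_n$, the mean $\nu_n=\mathbb ES_n$ is at most $\rho M$. Since $1/u_{mn}$ is an eigenvalue of $J_n$, each term of $S_n$ also lies in $[0,\rho M]$. Third central moments add over independent terms, so $\mathbb E(S_n-\nu_n)^3\le\rho M\sigma_n^2$. Consequently

$$\mathbb E\big[(S_n+M)(S_n-\nu_n)^2\big]\le(\rho M+\nu_n+M)\sigma_n^2\le3\rho M\sigma_n^2 .$$

Applying Cauchy–Schwarz to $\sigma_n^2=\mathbb E[(S_n-M)(S_n-\nu_n)]$ now yields

$$\mathbb E\,\frac{(S_n-M)^2}{S_n+M}\ge\frac{\sigma_n^2}{3\rho M}.$$

Also, $\psi(x)\ge(\sqrt x-1)^2\ge(x-1)^2/(2x+2)$. Inequality (7) therefore gives

$$c_V(D,U)-f_K(V)\ge\frac{\sigma^2}{6\rho M}.$$

Together with (10), this shows that $\sigma\le6\rho M\eta$.

*Passing to projectors.* Let $\pi_a=\sum_{m\in B}d_{ma}^2$. Writing each variance as a sum over pairs, and using $v_{an}\ge\lambda_n$,

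$$\sigma^2=\frac12\sum_{a,m,m'}d_{ma}^2d_{m'a}^2\sum_nv_{an}^2\Big(\frac1{u_{mn}}-\frac1{u_{m'n}}\Big)^2\ge\gamma_B^2\sum_a\pi_a(1-\pi_a).$$

The projector $\bar\Phi\,\Pi_B(\Phi)\bar\Phi^\intercal$ has diagonal entries $\pi_a$. With $\bar B=\{a:\pi_a>1/2\}$, we obtain

$$\|\Pi_B(\Phi)-\Pi_{\bar B}(\bar\Phi)\|_F^2=\sum_a\min(\pi_a,1-\pi_a)\le\frac{2\sigma^2}{\gamma_B^2}.$$

The result follows because $6\sqrt2<9$. □

### F. Proof of Corollary 1

Let $D=\Phi\bar\Phi^{-1}$, $F=\Psi\bar\Psi^{-1}$, and $V'=\bar V(F^{\circ2})^\intercal$, which is positive. Up to an additive constant, (5) equals $c_{V'}(D,U)-2M\log|\det F|$. For any $U'\in\mathcal S_K(V')$, two applications of Lemma 2 give

$$c_{V'}(D,U)-2M\log|\det F|\ \ge\ c_{\bar V^\intercal}(F,U'^\intercal)\ \ge\ f_K(\bar V^\intercal)=f_K(\bar V).$$

The lower bound is attained with $D=I$ and $F=I$. Both inequalities are thus equalities at any global minimizer.

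By Lemma 2, the first equality gives (4) with some $U'\in\mathcal S_K(V')$ in place of $\hat V$. For this $U'$, the second equality gives $\hat V\in\mathcal S_K(\bar V)$ such that

$$F^\intercal\mathrm{Diag}(\underline{u}'_a)^{-1}F=\mathrm{Diag}(\hat{\underline{v}}_a)^{-1}\qquad\text{for all }a.$$

As $F$ is invertible, two rows of $U'$ are equal, or proportional, exactly when the corresponding rows of $\hat V$ are. So $U'$ and $\hat V$ have the same classes, and the argument of Appendix B gives part 1 of Theorem 1.

The minimizer constructed for the converse in part 2 remains a minimizer of (5) when $F=I$. Part 3 and Theorem 2 depend only on part 2 and on $\mathcal S_K(\bar V)$. The statements for $\Psi$ follow by transposition. □
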